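\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Labeled Directed Graphs: a context-specific characterization of equivalence without faithfulness or acyclicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize equivalence for all labeled directed graphs, cyclic or not, for which the product of the conditional probability tables is always a probability distribution. Two such graphs with maximal labels define the same model if and only if, at every joint outcome, their context-specific graphs have the same skeleton, immoralities, directed triangles, and common children of directed triangles. None of the four conditions can be omitted. This removes both faithfulness and acyclicity from the equivalence theorem of Pensar, Nyman, Koski and Corander for labeled directed acyclic graphs (LDAGs). The result covers context-dependent edge directions, and also models in which no variable is generated first. The criterion can be checked in polynomial time. For LDAGs, the number of outcomes that must be inspected is at most the number of rows in the probability tables.
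\end{abstract}

\section{Introduction}

Context-specific independence (CSI) allows an edge of a Bayesian network to be inactive for some values of the other variables \citep{Boutilier96}. \citet{Pensar13} record these values as edge labels, so that each joint outcome $x$ selects a graph $G(x)$ of active edges. Their main structural result, Theorem~4, concerns two regular maximal LDAGs, each assumed to have a faithful distribution. It states that the LDAGs encode the same independencies exactly when their context-specific graphs are Markov equivalent at every $x$.

Equivalence has since been studied for several related classes. \citet{Duarte21} give a graphical criterion for CStrees, which form a subclass of LDAGs. For staged trees, \citet{Gorgen18} describe equivalence through transformations of the tree, and \citet{DMS21} through the factors of the maximum likelihood estimator. In all these classes an outcome is generated sequentially. Equivalence of cyclic graphs without labels has been studied under $d$-separation \citep{Richardson97,Claassen23} and for linear models \citep{Johnson25}.

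Here we allow the labeled graph to contain cycles. Such cycles arise whenever the direction of a dependence varies with the context, as in Bayesian multinets \citep{Geiger96} and contingent Bayesian networks \citep{Milch05}. We require only that the usual product of conditional probabilities sums to one for all parameter values. This permits cycles even in the graphs $G(x)$, a phenomenon known from the theory of processes without causal order \citep{BW16a}. We prove that, throughout this class, equivalence is decided one outcome at a time by subgraphs on at most four nodes. When the context-specific graphs are acyclic, the criterion is Markov equivalence, and we recover the theorem of \citet{Pensar13} without its faithfulness assumption. In general, two further conditions on directed triangles are needed. To our knowledge, no graphical criterion was previously available for this class.

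Section 2 defines the models and proves the characterization (Theorem~\ref{thm:main}). Section 3 derives its consequences for testing equivalence and for structure learning. Section 4 gives examples showing that every condition is needed and that the class goes beyond sequential models. Section 5 concludes.

\section{LDAG- and LDG-based graphical models}

\subsection{Preliminaries and introduction of LDGs}

Consider two clinics, indexed by $X_1$. In the first, a test result $X_2$ guides a treatment $X_3$. In the second, the treatment comes first and affects the test. To describe both in one graph, we draw both edges $2\to3$ and $3\to2$ and label each with the clinic in which it is inactive. This graph is not an LDAG, although its meaning is clear.

Let $V=\{1,\ldots,d\}$. Each variable $X_j$ has a finite outcome space $\X_j$ with at least two elements. We write $\X_A=\prod_{j\in A}\X_j$ and $\X=\X_V$. For $x\in\X$, let $x[i:a]$ be the outcome obtained by replacing $x_i$ with $a$. The set $\{x[i:a]:a\in\X_i\}$ is the \emph{$i$-line} through $x$. Graphs have no loops, and $\Pi_j$ denotes the parents of $j$. A superscript identifies the graph when necessary.

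\begin{definition}\textit{Labeled directed graph (LDG)}\\
An LDG $G_L=(V,E,\mathcal{L}_E)$ is a directed graph with a possibly empty label $\mathcal{L}_{(i,j)}\subseteq\X_{\Pi_j\setminus\{i\}}$ on each edge $(i,j)$. For $x\in\X$, the context-specific graph $G(x)$ consists of the edges $(i,j)\in E$ with $x_{\Pi_j\setminus\{i\}}\notin\mathcal{L}_{(i,j)}$. The parents of $j$ in $G(x)$ are denoted by $\Pi_j(x)$.
\end{definition}

An LDAG is an LDG for which $(V,E)$ is acyclic. The definition has the following immediate consequence.
\begin{itemize}
\item[(L1)] Whether $i\to j$ belongs to $G(x)$ depends on neither $x_i$ nor $x_j$.
\end{itemize}

Let $S_j(x)$ be the set of outcomes reachable from $x$ by steps of the following kind: from the current outcome $y$, move along an $i$-line with $i\notin\Pi_j(y)$. The choice $i=j$ is always allowed. By (L1) every step can be undone, so these sets partition $\X$. We call them the \emph{classes} of $j$. The class of $x$ depends only on $x_{\Pi_j}$, and for an LDAG the classes correspond to the rows of the minimal reduced table of \citet{Pensar13}. We also put
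\[
F_j(x)=\{y\in S_j(x):y_j=x_j\}.
\]
Since $\Pi_j(y)$ does not depend on $y_j$, this is the set reachable from $x$ by steps with $i\notin\Pi_j(y)\cup\{j\}$.

\begin{definition}\textit{Maximal LDG}\\
An LDG is maximal if $i\notin\Pi_j(x)$ whenever the $i$-line through $x$ is contained in $S_j(x)$.
\end{definition}

For LDAGs this is the maximality condition of \citet{Pensar13}. Adding the missing configurations to the labels makes any LDG maximal without changing its classes. \emph{From now on all LDGs are maximal.} This gives a second basic property.
\begin{itemize}
\item[(L2)] Let $x'$ lie on the $i$-line through $x$, and let $j\to k$ belong to exactly one of $G(x)$ and $G(x')$. Then $i,j,k$ are distinct, and for some $b\in\X_j$ the edge $i\to k$ belongs to both $G(x[j:b])$ and $G(x'[j:b])$.
\end{itemize}
Distinctness follows from (L1). If there were no such $b$, then $x[j:b]$ and $x'[j:b]$ would be in the same class of $k$ for every $b$. The $j$-line through $x$ would then lie within a class of $k$ exactly when the $j$-line through $x'$ does, which contradicts maximality.

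Assign to each class $S$ of each node $j$ a strictly positive conditional probability distribution (CPD) $\theta_j(\cdot\mid S)$ on $\X_j$, and set
\begin{equation}\label{eq:fac}
p_\theta(x)=\prod_{j=1}^d\theta_j\bigl(x_j\mid S_j(x)\bigr).
\end{equation}

\begin{definition}\textit{Proper LDG and equivalence}\\
An LDG is proper if $\sum_{x\in\X}p_\theta(x)=1$ for every $\theta$. Its model $\M(G_L)$ is then the set of all distributions $p_\theta$. Two proper LDGs on $\X$ are equivalent if they have the same model.
\end{definition}

For an LDAG, $\M(G_L)$ consists of the positive distributions that satisfy the directed local Markov property and the CSIs in the labels. Let $\mathcal{I}(G_L)$ be the set of independencies that these statements imply for positive distributions. Then $\M(G_L)$ and $\mathcal{I}(G_L)$ determine each other, so equivalence of LDAGs is CSI-equivalence, that is, $\mathcal{I}(G_L)=\mathcal{I}(H_L)$. In a cyclic graph a label still says that one mechanism ignores one of its inputs, but this need not be a CSI of the joint distribution. For this reason we define equivalence through the models.

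\subsection{Properties of LDGs}

We first describe the proper LDGs. They are those for which $x\mapsto(S_j(x))_{j\in V}$ is a process function in the sense of \citet{BW16a,BW16b}. Part (a) below is the known pairwise exclusivity criterion for such functions \citep{Dourdent25,Dourdent26}, for which we include a short proof. Part (c) uses the following theorem of \citet{Shih05}. For $f:\{0,1\}^m\to\{0,1\}^m$ and a point $z$, draw an edge $i\to j$ if switching $z_i$ changes $f_j(z)$. If this graph is acyclic for every $z$, then $f$ has exactly one fixed point.

\begin{theorem}\label{thm:proper}
Let $G_L$ be an LDG.
\begin{itemize}
\item[(a)] $G_L$ is proper if and only if, for any two distinct outcomes $x$ and $y$, there is a node $j$ with $x_j\ne y_j$ and $S_j(x)=S_j(y)$.
\item[(b)] If $G_L$ is proper, no $G(x)$ contains a cycle of length two.
\item[(c)] If every $G(x)$ is acyclic, then $G_L$ is proper.
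\end{itemize}
\end{theorem}

\begin{proof}
(a) Draw a value $\omega_j(S)$ from each CPD $\theta_j(\cdot\mid S)$, independently. Call $x$ a solution if $x_j=\omega_j(S_j(x))$ for all $j$. Then $\sum_xp_\theta(x)$ is the expected number of solutions. Two distinct outcomes are solutions for a common $\omega$ exactly when they violate the stated condition. If the condition holds, there is therefore always at most one solution. The expected number is one under uniform CPDs, so there is always exactly one, and $G_L$ is proper. Conversely, if $G_L$ is proper, the identity $\sum_xp_\theta(x)=1$ extends by continuity to CPDs that are point masses. Hence no $\omega$ has two solutions.

(b) Suppose that $i\to j$ and $j\to i$ are in $G(x)$. By maximality there are values $a,b$ with $x[i:a]\notin S_j(x)$ and $x[j:b]\notin S_i(x)$. Then $x$ and $x[i:a][j:b]$ violate (a).

(c) Suppose that $x$ and $y$ violate (a). The outcomes $z$ with $z_j\in\{x_j,y_j\}$ for all $j$ form a Boolean cube. For each $j$ with $x_j\neq y_j$, put $f_j(z)=x_j$ if $z\in S_j(x)$, and $f_j(z)=y_j$ otherwise. If switching $z_i$ changes $f_j(z)$, then $i\to j$ is in $G(z)$. Both $x$ and $y$ are fixed by $f$, which contradicts the theorem of Shih and Dong.
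\end{proof}

We can now formulate the criterion. An \emph{immorality} is a configuration $a\to c\leftarrow b$ with $a$ and $b$ distinct and nonadjacent. A \emph{directed triangle} is a cycle $a\to b\to c\to a$. A \emph{common child} of the triangle is a node that has $a$, $b$ and $c$ among its parents.

\begin{definition}\textit{Same pattern}\\
Two directed graphs on the same nodes, without cycles of length two, have the same pattern if
\begin{itemize}
\item[(P1)] they have the same skeleton;
\item[(P2)] they have the same immoralities;
\item[(P3)] they have the same directed triangles, with the same orientations;
\item[(P4)] each triangle that is directed in both graphs has the same common children in both.
\end{itemize}
\end{definition}

We relate patterns to models through two formal sums. For a set $R$, let $[R]$ denote the corresponding generator of a free abelian group. For an LDG and an outcome $x$, put
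\[
u_G(x)=\sum_{j\in V}\bigl([F_j(x)]-[S_j(x)]\bigr).
\]
The next lemma adapts the argument that \citet[Corollary 16]{DMS21} use for staged trees.

\begin{lemma}\label{lem:mle}
Two proper LDGs $G_L$ and $H_L$ are equivalent if and only if $u_G(x)=u_H(x)$ for every $x\in\X$.
\end{lemma}

\begin{proof}
Let $w$ be a positive function on $\X$, and write $w(R)=\sum_{x\in R}w(x)$. The function $\sum_xw(x)\log p_\theta(x)$ is a sum of one multinomial log-likelihood for each CPD. Its unique maximizer is
\begin{equation}\label{eq:mle}
\theta_j(a\mid S)=\frac{w(\{x\in S:x_j=a\})}{w(S)}.
\end{equation}
The unique maximizer in $\M(G_L)$ is thus
\[
\Phi_G(w)(x)=\prod_{j\in V}\frac{w(F_j(x))}{w(S_j(x))}.
\]
By Gibbs' inequality, $\Phi_G(p)=p$ for every $p\in\M(G_L)$, so the model is the image of $\Phi_G$. Hence the models agree if and only if $\Phi_G=\Phi_H$. The linear forms $w(R)$, for distinct nonempty $R$, are irreducible and pairwise nonproportional. By unique factorization, the $x$-coordinates of $\Phi_G$ and $\Phi_H$ agree if and only if $u_G(x)=u_H(x)$.
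\end{proof}

For a directed graph $D$ without cycles of length two, put
\[
m(D)=\sum_j\bigl([\Pi_j^D\cup\{j\}]-[\Pi_j^D]\bigr).
\]
Call $j\in A$ a \emph{sink} of the node set $A$ if all other nodes of $A$ are parents of $j$. Let $c_D(A)\in\{0,1\}$ be the number of sinks of $A$. Up to conventions, $m$ and $c$ are the standard imset of \citet{Studeny05} and the characteristic imset of \citet{Hemmecke10}. \citet{Johnson25} study characteristic imsets of cyclic graphs.

\begin{lemma}\label{lem:imset}
For directed graphs $D,D'$ on the same nodes and without cycles of length two, the following are equivalent:
\begin{itemize}
\item[(i)] $m(D)=m(D')$;
\item[(ii)] $c_D=c_{D'}$;
\item[(iii)] (P1), (P2) and (P4) hold, and the directed triangles of $D$ and $D'$ have the same node sets.
\end{itemize}
\end{lemma}

\begin{proof}
The coefficients of the supersets of $A$ in $m(D)$ sum to $c_D(A)$. By M\"obius inversion, (i) and (ii) are equivalent.

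A pair has a sink exactly when it is adjacent. A triple spanning two edges has a sink exactly when it is an immorality. A triple spanning three edges has a sink exactly when it is not a directed triangle. A directed triangle together with a fourth node has a sink exactly when that node is a common child. Thus (ii) implies (iii).

Assume (iii), and let $j$ be the sink of $A$ in $D$. Let $B$ be the set of children of $j$ in $D'$ that lie in $A$. If $B$ is empty, $j$ is also the sink in $D'$. Otherwise take $b\in B$ and $a\in A\setminus\{j,b\}$. The configuration $a\to j\leftarrow b$ occurs in $D$ only, so $a$ and $b$ are adjacent. If $a\notin B$, then $a\to j\to b$ in $D'$. This triple is not a directed triangle in $D$, so $a\to b$ in $D'$. Moreover, $B$ is complete, and it contains no directed triangle, since $j$ would be a common child in $D$ only. So $D'$ orders $B$ linearly, and the last node of $B$ is a sink of $A$ in $D'$. By symmetry, (ii) follows.
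\end{proof}

The main difficulty is to pass from $m$ to $u$. The sum $m(G(x))$ sees a single outcome, whereas a class may extend through many outcomes with different graphs. We need a way to cancel terms at one outcome that remains valid throughout their classes.

In Lemmas~\ref{lem:block}--\ref{lem:match}, $G_L$ and $H_L$ are proper LDGs such that $G(x)$ and $H(x)$ have the same pattern for every $x$. Each statement also holds with $G$ and $H$ interchanged. At a given outcome, an edge is \emph{shared} if it has the same direction in both graphs, and \emph{reversed} otherwise. We say that $v\to w$ is reversed in $G(x)$ if it belongs to $G(x)$ while $w\to v$ belongs to $H(x)$. The connected components of the undirected graph on $V$ formed by the reversed edges are called \emph{blocks}. We write $v\sim_xw$ if $v$ and $w$ are in the same block at $x$. Conditions (P2) and (P3) give two rules.
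\begin{itemize}
\item[(R1)] If $a\to c\leftarrow b$ in one graph, $a\neq b$, and one of these edges is reversed, then $a$ and $b$ are adjacent.
\item[(R2)] If $a\to b\to c$ in one graph, one of these edges is reversed, and $a$ and $c$ are adjacent, then $a\to c$ in that graph.
\end{itemize}

We begin at a single outcome. Part (b) below parallels a property of the chain components of an essential graph \citep{Andersson97}.

\begin{lemma}\label{lem:block}
The following hold at every outcome $x$.
\begin{itemize}
\item[(a)] If $i\to v$ is shared and $v\to w$ is reversed in $G(x)$, then $i\to w$ is in $G(x)$.
\item[(b)] If a node outside a block is a parent of one of its members in either graph, then it is a parent of all its members in both graphs.
\item[(c)] If $i\to j$ is shared, $j\to k$ is in $G(x)$, and $j\sim_xk$, then $i\to k$ is in $G(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), apply (R1) in $H(x)$ and then (R2) in $G(x)$. Edges between different blocks are shared, so (b) follows by applying (a) along the reversed edges of the block.

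For (c), let $W$ be the set of nodes $v$ such that, in at least one of the two graphs, $j\to v$ is present and $i\to v$ is absent. Neither $i$ nor $j$ is in $W$. Take $v\in W$. If $i$ and $v$ are nonadjacent, then $j\to v$ is shared by (R1). If they are adjacent, then $i\to j\to v\to i$ is a directed triangle, and it belongs to both graphs by (P3). In either case the property defining $W$ holds for $v$ in both graphs.

Let a reversed edge join $v$ to $w$. By symmetry, assume that $v\to w$ is in $G(x)$. By (a), $j\to w$ is in $G(x)$. If $w\notin W$, then $i\to w$ is in $G(x)$ too, and (R1) shows that $i$ and $v$ are adjacent. But then $w$ is a common child of $i\to j\to v\to i$ in $G(x)$ and not in $H(x)$, contrary to (P4). So $W$ is a union of blocks. Since $j\notin W$, we have $k\notin W$, which proves (c).
\end{proof}

Next we compare neighbouring outcomes. Fix an outcome $x$, a node $i$, and an outcome $x'$ on the $i$-line through $x$. By (L1), the edges incident to $i$ are the same at $x$ and $x'$. Let
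\[
N=\{v\in V:i\to v\text{ is shared}\}.
\]
We say that $j\to k$ \emph{vanishes in $G$} if it belongs to $G(x)$ but not to $G(x')$, although $i\notin\Pi^G_k(x)$. Thus a vanishing edge is lost during a step within a class of its head.

\begin{lemma}\label{lem:vanish}
An edge that vanishes in $G$ also vanishes in $H$. In particular, it is shared at $x$.
\end{lemma}

\begin{proof}
Let $j\to k$ vanish in $G$. By (L2), there are outcomes $y=x[j:b]$ and $y'=x'[j:b]$ at which $G$ contains $i\to k$. Put $A=\{i,j,k\}$, and for $K\in\{G,H\}$ define
\[
\delta_K=c_{K(y)}(A)-c_{K(x)}(A)-c_{K(y')}(A)+c_{K(x')}(A).
\]
By (L1), whether $i$ is a sink of $A$ does not depend on coordinate $i$, and likewise for $j$. These two nodes contribute nothing to $\delta_K$. Let $\alpha_K$ and $\beta_K$ indicate the presence of $j\to k$ and $i\to k$, respectively. Using (L1) again, we obtain
\[
\delta_K=\bigl(\alpha_K(x)-\alpha_K(x')\bigr)\bigl(\beta_K(y)-\beta_K(x)\bigr).
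\]
For $G$ both factors equal $1$, so $\delta_H=\delta_G=1$ by Lemma~\ref{lem:imset}. If both factors equal $1$ for $H$, then $j\to k$ vanishes in $H$.

Otherwise both equal $-1$. At all four outcomes, each of $j\to k$ and $i\to k$ then belongs to exactly one of the two graphs, and is therefore reversed by (P1). Consequently,
\[
j\to k\leftarrow i\ \text{ in }G(y),\qquad
j\to k\to i\ \text{ in }G(x),\qquad
i\to k\to j\ \text{ in }G(y').
\]
The edges between $i$ and $j$ are the same at all four outcomes. By (R1), $i$ and $j$ are adjacent. By (R2), we get both $j\to i$ and $i\to j$, contrary to Theorem~\ref{thm:proper}(b).
\end{proof}

\begin{lemma}\label{lem:persist}
Let $j,k\notin N$.
\begin{itemize}
\item[(a)] A reversed edge between $j$ and $k$ at $x$ is unchanged in both graphs at $x'$, unless both $j$ and $k$ are joined to $i$ by reversed edges.
\item[(b)] If $j\sim_xk$, then $j\sim_{x'}k$.
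\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $j\to k$ be reversed in $G(x)$. If $i\in\{j,k\}$, use (L1). If $i\notin\Pi_k^G(x)$ and $i\notin\Pi_j^H(x)$, use Lemma~\ref{lem:vanish} for each graph. In the remaining case we may assume by symmetry that $i\to k$ is in $G(x)$. This edge is reversed because $k\notin N$, and $i$ and $j$ are adjacent by (R1). If their edge is reversed, we are in the stated exception. Otherwise $j\to i$ is shared, because $j\notin N$. Then $i\notin\Pi_j^H(x)$, so $k\to j$ is in $H(x')$ by Lemma~\ref{lem:vanish}. Applying (R2) to $j\to i\to k$ shows that $j\to k$ is in $G(x')$.

(b) Take a path of reversed edges from $j$ to $k$ at $x$. Suppose that a node $w\notin N$ has a neighbour on the path that lies in $N$. By Lemma~\ref{lem:block}(a), $i\to w$ belongs to one of the graphs, and it is reversed because $w\notin N$. We may therefore replace each maximal segment of the path inside $N$ by the node $i$. This gives a walk of reversed edges that avoids $N$. By (a), consecutive nodes of the walk are joined at $x'$ by a reversed edge, or by two reversed edges through $i$.
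\end{proof}

\begin{lemma}\label{lem:inner}
No edge $j\to k$ with $j\sim_xk$ vanishes.
\end{lemma}

\begin{proof}
Fix $j$, and let $W$ be the set of nodes $v\sim_xj$ for which $j\to v$ vanishes. Take $v\in W$. By Lemma~\ref{lem:vanish}, $j\to v$ is shared at $x$ and absent from both graphs at $x'$, while $i\to v$ is absent from both graphs at both outcomes.

We first show that $j$ and $v$ are nonadjacent at $x'$. Otherwise $v\to j$ is in $G(x')$ but not in $G(x)$. By (L2), there are outcomes $z=x[v:b]$ and $z'=x'[v:b]$ at which $G$ contains $i\to j$. The edges incident to $v$ are the same at $z$ as at $x$, and the same at $z'$ as at $x'$. Neither $j$ nor $v$ is a child of $v$ at $x$. So Lemma~\ref{lem:persist}(b), applied along the $v$-line, gives $j\sim_zv$. Now $G(z)$ contains $i\to j\to v$ but not $i\to v$. By Lemma~\ref{lem:block}(c), $i\to j$ is reversed at $z$, and hence at $z'$. Rule (R1), applied to $i\to j\leftarrow v$ in $G(z')$, makes $i$ and $v$ adjacent at $z'$, and hence at $z$. Rule (R2) then puts $i\to v$ in $G(z)$, a contradiction.

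Now let a reversed edge join $v$ to $w$ at $x$. By symmetry, assume that $v\to w$ is in $G(x)$. Note that $w\notin\{i,j\}$. Also $w\notin N$, since Lemma~\ref{lem:block}(a) would otherwise put $i\to v$ in $H(x)$. The node $v$ is outside $N$ and is not joined to $i$ by a reversed edge. Hence $v\to w$ is reversed in $G(x')$ by Lemma~\ref{lem:persist}(a). By Lemma~\ref{lem:block}(a), $j\to w$ is in $G(x)$. By (R1) and the preceding paragraph, it is not in $G(x')$.

Suppose that $i\to w$ is in $G(x)$. It is reversed, so $v\sim_xi$. By (R1), $i$ and $v$ are adjacent, and thus $v\to i$ is in both graphs. Applying Lemma~\ref{lem:block}(c) to $j\to v\to i$ in each graph shows that $j\to i$ is shared. Lemma~\ref{lem:block}(a), applied to $j\to i\to w$ at $x'$, now puts $j\to w$ in $G(x')$, a contradiction.

Therefore $j\to w$ vanishes, and $w\in W$. So $W$ is a union of blocks. It is contained in the block of $j$ and does not contain $j$, so it is empty.
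\end{proof}

We can now identify the terms that cancel. By a \emph{term at node $k$} we mean one of the four set-valued maps $S_k^G$, $F_k^G$, $S_k^H$, $F_k^H$. For a term $R$, define
\[
J_R(y)=\Pi_k(y)\quad\text{if }R=S_k,\qquad
J_R(y)=\Pi_k(y)\cup\{k\}\quad\text{if }R=F_k,
\]
with parents taken in the graph to which $R$ belongs. Recall that $R(x)$ is the set reachable from $x$ by steps that change, at the current outcome $y$, a coordinate outside $J_R(y)$.

\begin{lemma}\label{lem:match}
Let $R$ and $R'$ be terms at nodes $k$ and $k'$. If $k\sim_xk'$ and $J_R(x)=J_{R'}(x)$, then $R(x)=R'(x)$.
\end{lemma}

\begin{proof}
The two terms allow the same steps from $x$. By induction on the number of steps, it suffices to show that the hypotheses still hold at $x'$ whenever $i\notin J_R(x)$. For such an $i$ we have $k,k'\notin N$, so $k\sim_{x'}k'$ by Lemma~\ref{lem:persist}(b).

Let $j\sim_xk$ be a parent of $k$ at $x$ in the graph of $R$. It remains a parent at $x'$ by Lemma~\ref{lem:inner}. Since $i$ is not a parent of $k$, Lemma~\ref{lem:block}(c) gives $j\notin N$, and so $j\sim_{x'}k$. The same argument applies with $x$ and $x'$ interchanged. Thus the part of $J_R$ inside the block of $k$ is the same at $x$ and at $x'$. The same is true of $R'$ and $k'$. It follows that $J_R(x')$ and $J_{R'}(x')$ agree inside the common block of $k$ and $k'$ at $x'$. They agree outside it by Lemma~\ref{lem:block}(b).
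\end{proof}

We now drop the standing assumption on patterns and prove the main result.

\begin{theorem}\label{thm:main}
Let $G_L$ and $H_L$ be proper maximal LDGs on $\X$. They are equivalent if and only if $G(x)$ and $H(x)$ have the same pattern for every $x\in\X$. In that case $G(x)$ and $H(x)$ also have the same chordless directed cycles of every length, with the same orientations.
\end{theorem}

\begin{proof}
($\Rightarrow$) Fix $x$. By Lemma~\ref{lem:mle}, $u_G(x)=u_H(x)$. For $A\subseteq V$, let $Y$ be the set of outcomes that agree with $x$ outside $A$. Intersect every set in the two sums with $Y$. The two terms of each node outside $A$ cancel, which leaves
\begin{equation}\label{eq:face}
\sum_{j\in A}\bigl([F_j^G(x)\cap Y]-[S_j^G(x)\cap Y]\bigr)
=\sum_{j\in A}\bigl([F_j^H(x)\cap Y]-[S_j^H(x)\cap Y]\bigr).
\end{equation}
For a set $Z$ of outcomes, let $\partial Z$ consist of those $i\in A$ for which the $i$-line through $x$ is not contained in $Z$. For $j\in A$, maximality gives
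\[
\partial(S_j(x)\cap Y)=\Pi_j(x)\cap A,\qquad
\partial(F_j(x)\cap Y)=(\Pi_j(x)\cap A)\cup\{j\}.
\]
Applying $\partial$ to (\ref{eq:face}) with $A=V$ yields $m(G(x))=m(H(x))$. So condition (iii) of Lemma~\ref{lem:imset} holds.

Next let $A$ be the node set of a chordless directed cycle of $G(x)$. Number it $1\to2\to\cdots\to r\to1$, where $r\ge3$ and indices are taken modulo $r$. It is also a directed cycle in $H(x)$. For $r=3$ this is part of (iii), and for $r>3$ it follows from (P1) and (P2). Suppose that it has the opposite orientation in $H(x)$. Exactly one set $Z$ on each side of (\ref{eq:face}) then has $\partial Z=\{j-1,j\}$, and hence
\[
F_j^G(x)\cap Y=F_{j-1}^H(x)\cap Y\qquad(j\in A).
\]
So coordinate $j-1$ is constant on $F_j^G(x)\cap Y$. It is then constant on $S_j^G(x)\cap Y$, which is the union of the $j$-lines through that set. Choose $y\in Y$ that differs from $x$ in every coordinate of $A$. Then $y\notin S_j^G(x)$ for all $j\in A$, contrary to Theorem~\ref{thm:proper}(a). Together with the symmetric argument, this proves (P3) and the statement on chordless cycles.

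($\Leftarrow$) Fix $x$ and a block $C$ at $x$. The subgraphs of $G(x)$ and $H(x)$ induced by $C$ have the same pattern, so Lemma~\ref{lem:imset} gives
\[
\sum_{k\in C}\bigl([J_{F_k^G}(x)\cap C]-[J_{S_k^G}(x)\cap C]\bigr)
=\sum_{k\in C}\bigl([J_{F_k^H}(x)\cap C]-[J_{S_k^H}(x)\cap C]\bigr).
\]
By Lemma~\ref{lem:block}(b), the set $J_R(x)\setminus C$ is the same for all terms $R$ at nodes of $C$. By Lemma~\ref{lem:match}, the substitution $J_R(x)\cap C\mapsto R(x)$ is therefore well defined for these terms. It gives
\[
\sum_{k\in C}\bigl([F_k^G(x)]-[S_k^G(x)]\bigr)
=\sum_{k\in C}\bigl([F_k^H(x)]-[S_k^H(x)]\bigr).
\]
Summing over the blocks, we obtain $u_G(x)=u_H(x)$. Lemma~\ref{lem:mle} completes the proof.
\end{proof}

The following special case already contains Theorem~4 of \citet{Pensar13}.

\begin{theorem}\label{thm:acyclic}
Let $G_L$ and $H_L$ be maximal LDGs whose context-specific graphs are all acyclic. They are equivalent if and only if $G(x)$ and $H(x)$ are Markov equivalent for every $x\in\X$. In particular, this characterizes CSI-equivalence of maximal LDAGs without any faithfulness assumption.
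\end{theorem}

\begin{proof}
Both LDGs are proper by Theorem~\ref{thm:proper}(c). Conditions (P3) and (P4) are vacuous. Two DAGs are Markov equivalent if and only if (P1) and (P2) hold \citep{Verma90}.
\end{proof}

\section{Testing equivalence and learning LDGs}

Theorem~\ref{thm:main} refers to exponentially many outcomes, but few of them need to be inspected. Let
\[
q=\sum_{j\in V}\bigl(|\X_{\Pi_j^G}|+|\X_{\Pi_j^H}|\bigr)
\]
be the total number of rows in the full probability tables of two LDGs. Fix any reference outcome $o$. Let $T_r$ be the set of outcomes that agree with $o$ outside a union of at most $r$ of the $2d$ parent sets $\Pi_j^G,\Pi_j^H$. Then $|T_r|\le q^r$.

\begin{theorem}\label{thm:test}
Two proper maximal LDGs are equivalent if and only if their context-specific graphs have the same pattern at every outcome in $T_4$. If all context-specific graphs of one of them are acyclic, $T_4$ may be replaced by $T_1$. Hence equivalence of proper maximal LDGs can be decided in time polynomial in the size of their full tables.
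\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{thm:main}. Assume that the patterns agree on $T_1$. Fix $A\subseteq V$ and put $g(x)=c_{G(x)}(A)-c_{H(x)}(A)$. This function vanishes on $T_1$. Counting sinks node by node expresses it as a sum of functions, each of which depends only on the coordinates in one parent set. Let $x^U$ agree with $x$ on $U$ and with $o$ elsewhere. By M\"obius inversion,
\[
g(x)=\sum_{U\subseteq V}\ \sum_{U'\subseteq U}(-1)^{|U\setminus U'|}g(x^{U'}).
\]
If $U$ is contained in a parent set, every $x^{U'}$ lies in $T_1$, so the inner sum is zero. Otherwise each summand of $g$ ignores some coordinate in $U$, and the inner sum is again zero. Thus $g=0$.

By Lemma~\ref{lem:imset}, the patterns can now differ at an outcome only through a triangle that is directed in both graphs, with opposite orientations. This is impossible if one of the graphs is acyclic. In general it is witnessed by three edges of $G(x)$ and one edge of $H(x)$. Their presence depends on four parent sets, so the same discrepancy occurs in $T_4$.
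\end{proof}

The Bayesian score of \citet{Pensar13} carries over to proper LDGs, since the likelihood still factorizes over the CPDs. For an equivalent sample size $\nu>0$ and a set $R\subseteq\X$, put $\alpha(R)=\nu|R|/|\X|$. Give the CPDs independent Dirichlet priors, with hyperparameter $\alpha(\{x\in S:x_j=a\})$ for $\theta_j(a\mid S)$. For LDAGs this is their prior. The next theorem shows that the score depends only on the patterns, and that the patterns are generically determined by the distribution under parsimony.

\begin{theorem}\label{thm:learn}
Let $G_L$ be a proper maximal LDG.
\begin{itemize}
\item[(a)] Every proper maximal LDG with the same pattern as $G_L$ at all outcomes has the same marginal likelihood for every complete data set.
\item[(b)] For Lebesgue-almost every $\theta$ the following holds. Every proper maximal LDG whose model contains $p_\theta$, and which has at most as many free parameters as $G_L$, has the same pattern as $G_L$ at all outcomes.
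\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $n(R)$ count the observations in $R$, and put $h(R)=\Gamma(n(R)+\alpha(R))/\Gamma(\alpha(R))$. The marginal likelihood is
\[
\prod_{j\in V}\ \prod_{S\text{ a class of }j}\frac{\prod_{a\in\X_j}h(\{x\in S:x_j=a\})}{h(S)}.
\]
The net exponent of $h(R)$ is the coefficient of $[R]$ in $u_G(x)$, for any $x\in R$. The claim follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:mle}.

(b) There are finitely many competitors $H_L$, so it suffices to consider one. The condition $p_\theta\in\M(H_L)$ is the system of rational equations $\Phi_H(p_\theta)=p_\theta$. It holds either on a null set or for all $\theta$. In the second case, (\ref{eq:mle}) defines a smooth map from the parameters of $G_L$ to those of $H_L$ that preserves the distribution. The same formula provides a smooth left inverse, so the map is an immersion. By the assumption on the number of parameters, its image is open. The equations $\Phi_G(p)=p$ therefore hold for an open set of parameters of $H_L$, and hence on all of $\M(H_L)$. The models are equal, and Theorem~\ref{thm:main} applies.
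\end{proof}

\section{Examples with cyclic graphs}

Let $\X=\{0,1\}^d$ with $d\ge3$, and choose a $j$-line $\ell_j$ for each node $j$. We write $*$ for the free coordinate of a line. Label the complete directed graph so that $i\to j$ is present at $x$ exactly when $x$ agrees with $\ell_j$ outside $\{i,j\}$. The classes of $j$ are then $\ell_j$ and its complement, and the LDG is maximal.

First we show that all four pattern conditions are needed. For (P1) and (P2), ordinary DAGs suffice. For (P3), take
\[
\ell_1=(*,0,1),\qquad \ell_2=(1,*,0),\qquad \ell_3=(0,1,*).
\]
This is the Lugano process, due to Ara\'ujo and Feix and to \citet{BW16a}. With indices modulo three, $G(x)$ contains $j\to j+1$ if $x_{j+2}=0$, and the opposite edge if $x_{j+2}=1$. Thus every $G(x)$ has a complete skeleton, and it is a directed triangle at $000$ and $111$.

We check the condition of Theorem~\ref{thm:proper}(a). If $x$ and $y$ differ in one coordinate, it is immediate. If they differ in exactly two coordinates, one of the two edges between these nodes is absent at both outcomes, and its head satisfies the condition. If they differ in all three, choose $j$ such that the other two coordinates of $x$ are equal. Then neither outcome lies in $\ell_j$. So the LDG is proper. Interchanging the values $0$ and $1$ gives a second proper LDG, with all edges reversed at every outcome. These two LDGs and a complete DAG pairwise satisfy (P1), (P2) and (P4). By Theorem~\ref{thm:main}, no two of them are equivalent. In particular, the orientation in (P3) matters.

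For (P4), add a fourth binary node to the Lugano process in two ways. In the first it is a child of $1,2,3$. In the second it is a parent of $1,2,3$, and the old labels apply for both of its values. The new edges have empty labels. Both LDGs are maximal, and both are proper because the new variable is generated last or first. They satisfy (P1)--(P3) at every outcome, but (P4) fails at the directed triangles. Their models have dimensions $6+8=14$ and $1+2\cdot6=13$.

Next we give an LDG with acyclic context-specific graphs in which no variable comes first. Boolean maps of this kind are known from the literature on the theorem of \citet{Shih05}. Take
\[
\ell_1=(*,0,1,1),\quad \ell_2=(1,*,0,0),\quad \ell_3=(0,1,*,0),\quad \ell_4=(0,0,0,*).
\]
Suppose that $G(x)$ has a directed cycle with node set $A$. For each $j\in A$, the outcome $x$ differs from $\ell_j$ in at most one fixed coordinate, and that coordinate lies in $A$. The lines $\ell_j$ with $j\in A$ must therefore agree outside $A$. By inspection, this excludes $|A|=2$ and $|A|=3$. In each coordinate the lines have two zeros and one one, so the total number of disagreements between $x$ and the four lines is $4+\sum_ix_i$. If $A=V$, this forces $x=0000$, which differs from $\ell_1$ twice. Hence every $G(x)$ is acyclic, and Theorem~\ref{thm:acyclic} applies.

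Neither this model nor the Lugano model arises from a staged tree that reveals the variables one at a time and identifies only CPDs of the same variable. This remains true if the order may depend on earlier values. Indeed, such a tree has a factorization (\ref{eq:fac}) in which the classes of $j$ are unions of $j$-lines, and the proof of Lemma~\ref{lem:mle} applies to it unchanged. Its first variable has the single class $\X$, so $[\X]$ has a negative coefficient in $u(x)$. In both examples that coefficient is zero.

\section{Discussion}

Equivalence of labeled graphs can be read from the context-specific graphs whenever the factorization defines a distribution for all parameter values. Cycles in the underlying graph require no change to the classical criterion. Cycles within a context add only two conditions, both about triangles, and the orientations of all longer chordless cycles are then determined as well.

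Theorem~\ref{thm:test} assumes that its inputs are proper, and we give no efficient test for that property. Two further questions remain open here. One is whether equivalent proper LDGs are always connected by elementary context-specific edge reversals. The other is how to characterize inclusion between their models.

\end{document}
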